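# A Short Proof of the Regret Bound for Bayesian Optimization with Dictionary-based Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the regret of Bayesian optimization (BO) on binary inputs that are represented by their Hamming distances to $m$ dictionary elements. The main theorem of Deshwal et al. (2023) bounds the cumulative regret of the upper confidence bound (UCB) rule in this setting by $\mathcal O^*(\sqrt{T\gamma_T m})$. Its proof combines a coherence-based count of the embedded inputs with a general theorem of Srinivas et al. (2010). We give a short, self-contained proof that invokes neither result. The key step applies one Chernoff bound to the gap between a competing input and the selected one, which removes the need for a confidence band. The resulting bound is explicit and holds for all horizons simultaneously. We also show that the coherence-based count is false as stated, so the new proof closes a gap in the published argument.

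## 1 INTRODUCTION

Feature selection, compiler tuning, and many other design tasks involve an expensive objective with a large number of discrete parameters. BO addresses such tasks with a surrogate model, usually a Gaussian process (GP). The BODi method of Deshwal et al. (2023) builds this model on the vector of Hamming distances from an input to the elements of a dictionary. Their Theorem 4 bounds the regret of UCB under this model in terms of the dictionary size.

The published proof has two layers. The first counts the embedded inputs by analyzing pairs of dictionary rows. The second is Theorem 1 of Srinivas et al. (2010), which rests on four lemmas: a two-sided confidence band, an optimism argument at the maximizer, an entropy formula, and a bound on the sum of squared regrets.

This paper proves the theorem directly, starting from a cancellation. Suppose that UCB with coefficient $b$ selects an input with posterior standard deviation $s$, and that a competitor has posterior standard deviation $u$. The competitor's advantage is then a Gaussian variable with mean at most $b(s-u)$ and standard deviation at most $s+u$. Whatever $u$ is, the level $2bs$ lies at least $b$ standard deviations above the mean.

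The contributions are:

1. A complete proof of the regret theorem, for the same algorithm, exploration schedule, and failure probability.
2. A single one-sided tail estimate that replaces both the confidence band and the optimism lemma, with no loss in the constant.
3. A counterexample to the cardinality bound used in the original proof.

## 2 BACKGROUND

**Problem definition.** Let $\mathcal S$ be a finite set, and let $f$ be drawn from a zero-mean GP on $\mathcal S$ with kernel $k$. In round $t$ we choose $x_t\in\mathcal S$ from the earlier observations and observe $y_t=f(x_t)+\varepsilon_t$. The $\varepsilon_t$ are i.i.d. $\mathcal N(0,\sigma^2)$, with $\sigma>0$, and are independent of $f$. The instantaneous and cumulative regrets are
$$r_t=\max_{x\in\mathcal S}\,[f(x)-f(x_t)],\qquad R_T=\sum_{t=1}^T r_t .$$

**Gaussian processes.** Write $K_t=[k(x_i,x_j)]_{i,j\le t}$ and $k_t(x)=[k(x_i,x)]_{i\le t}$. Given $y_1,\dots,y_t$, the function $f$ is again a GP, with mean and variance
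$$\mu_t(x)=k_t(x)^\top(K_t+\sigma^2I)^{-1}y_{1:t},\qquad \sigma_t^2(x)=k(x,x)-k_t(x)^\top(K_t+\sigma^2I)^{-1}k_t(x). \tag{1}$$
For $t=0$ these are $0$ and $k(x,x)$. These are the usual regression formulas (Rasmussen and Williams, 2006, Sec. 2.2). They remain valid for adaptive queries: each $x_i$ is determined by the earlier observations, so the likelihood is proportional to $\prod_i e^{-(y_i-f(x_i))^2/2\sigma^2}$, as for fixed queries. We abbreviate $s_t=\sigma_{t-1}(x_t)$.

The only tail estimate we need is the Chernoff bound. For a Gaussian variable $G$ and $b>0$,
$$\Pr\{G>\mathbb E G+b\,\mathrm{sd}(G)\}\le e^{-b^2/2}. \tag{2}$$
Indeed, a standard normal $Z$ satisfies $\Pr\{Z>b\}\le e^{-b^2}\,\mathbb E e^{bZ}=e^{-b^2/2}$, and the left side of (2) is zero if $G$ is constant.

**Information gain.** Set $g_t=\log\det(I+\sigma^{-2}K_t)$ and $g_0=0$. The maximum information gain $\gamma_T$ is the largest value of $g_T$ over all sequences of $T$ points, with repetitions allowed. This normalization follows Deshwal et al.; Srinivas et al. include a factor $1/2$.

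## 3 RELATED WORK

**Regret of GP bandits.** The closest work is Srinivas et al. (2010, Lemmas 5.1–5.4), which builds on Dani et al. (2008). We keep their plan of bounding $r_t$ by a multiple of $s_t$ and then applying Cauchy–Schwarz. We also use their comparison of $s_t^2$ with $\log(1+\sigma^{-2}s_t^2)$. The recent exposition of Kristiadi (2025) still reaches the bound on $r_t$ through upper and lower confidence limits. Iwazaki (2025) and Zheng (2026) obtain sharper rates for smooth kernels on continuous domains by adding localization arguments.

**Determinant identities.** Bounding a sum of variances by a log-determinant is the elliptical potential argument (Dani et al., 2008; Abbasi-Yadkori et al., 2011). Block determinants of the kernel matrix are used for this purpose by Zenati et al. (2022) and by Mandl and Kekkonen (2026), among others. Proposition 2 below is this known fact, and we include its proof.

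**Estimates for gaps.** Concentration for the difference between two arms is standard in best-arm identification (Soare et al., 2014; Xu et al., 2018). Réda et al. (2021) compare such paired bounds with bounds for individual arms. These works use gaps to design algorithms. We borrow the viewpoint to shorten the analysis of ordinary UCB.

## 4 DICTIONARY EMBEDDINGS

Fix a dictionary $\mathbf A\in\{0,1\}^{m\times d}$ with rows $\mathbf a_1,\dots,\mathbf a_m$, and let $h$ denote Hamming distance. Deshwal et al. define
$$\phi_{\mathbf A}(\mathbf z)=\big(h(\mathbf a_1,\mathbf z),\dots,h(\mathbf a_m,\mathbf z)\big),\qquad \mathcal S_{\mathbf A}=\phi_{\mathbf A}(\{0,1\}^d).$$
Every coordinate lies in $\{0,\dots,d\}$, so
$$|\mathcal S_{\mathbf A}|\le(d+1)^m. \tag{3}$$
Their appendix mentions this estimate and sets it aside in favor of a finer one. It is all that the regret theorem needs.

The objective is a zero-mean GP on $\{0,1\}^d$ with kernel $k_{\rm base}(\phi_{\mathbf A}(\mathbf z),\phi_{\mathbf A}(\mathbf z'))$. If $\mathbf z$ and $\mathbf z'$ have the same embedding, then $f(\mathbf z)-f(\mathbf z')$ has variance zero. Hence $f$ is almost surely a function of the embedding. By (1), the posterior mean and variance are also functions of the embedding. We are therefore in the setting of Section 2, with $\mathcal S=\mathcal S_{\mathbf A}$ and $k=k_{\rm base}$.

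## 5 UCB WITH DICTIONARY EMBEDDINGS

Algorithm 1 states the procedure to be analyzed. Ties may be broken by any rule based on the past. If the rule uses independent randomness, we condition on that randomness throughout.

> **Algorithm 1.** UCB on the embedded space
>
> **requires:** dictionary $\mathbf A$, kernel $k_{\rm base}$, and $\delta\in(0,1)$
>
> For $t=1,2,\dots$:
> 1. Set $\beta_t=2\log\big(|\mathcal S_{\mathbf A}|\,t^2\pi^2/(6\delta)\big)$.
> 2. Choose $\mathbf z_t$ so that $x_t=\phi_{\mathbf A}(\mathbf z_t)$ maximizes $\mu_{t-1}+\sqrt{\beta_t}\,\sigma_{t-1}$ over $\mathcal S_{\mathbf A}$.
> 3. Observe $y_t$ and update the posterior by (1).

Note that $\beta_t$ is positive and increasing in $t$.

## 6 THEORETICAL ANALYSIS

Let $\kappa>0$ be any upper bound for $k_{\rm base}(x,x)$ on the finite set $\mathcal S_{\mathbf A}$, and put
$$c=\frac{\kappa}{\log(1+\kappa/\sigma^2)}.$$
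The customary normalization, which the original proof inherits from Srinivas et al., is $\kappa=1$.

The first proposition controls a single round.

**Proposition 1 (Gap Tail).** *For every $t\ge1$, Algorithm 1 satisfies*
$$\Pr\{r_t>2\sqrt{\beta_t}\,s_t\}\le \frac{6\delta}{\pi^2t^2}.$$

*Proof.* See Appendix A. ∎

The second is deterministic and does not depend on the selection rule.

**Proposition 2 (Variance Sum).** *Every sequence of queries satisfies $\sum_{t=1}^T s_t^2\le c\,g_T$.*

*Proof.* See Appendix B. ∎

Together they give Theorem 4 of Deshwal et al. in explicit form.

**Theorem 3.** *For every dictionary $\mathbf A\in\{0,1\}^{m\times d}$, every kernel $k_{\rm base}$, and every $\delta\in(0,1)$, with probability at least $1-\delta$, Algorithm 1 satisfies*
$$R_T\le 2\sqrt{c\,T\beta_T\,g_T}\le\sqrt{8c\,T\gamma_T\Big(m\log(d+1)+\log\frac{\pi^2T^2}{6\delta}\Big)}\quad\text{for all }T\ge1. \tag{4}$$
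*In particular, $R_T=\mathcal O^*(\sqrt{T\gamma_Tm})$, where $\mathcal O^*$ hides logarithmic factors.*

*Proof.* See Appendix B. ∎

For $\kappa=1$, the first inequality has exactly the constant of Srinivas et al., once their factor $1/2$ in the information gain is accounted for.

The original proof also absorbs $\log d$ into $\mathcal O^*$, and this is unavoidable. Take $m=1$ and $k_{\rm base}(x,x')=\mathbf 1\{x=x'\}$. Then $f$ consists of $d+1$ independent standard normal values, so $R_1$ is of order $\sqrt{\log d}$ with probability tending to one. Meanwhile $\gamma_1$ does not depend on $d$.

In place of (3), the original proof uses Proposition 3 of Deshwal et al., which asserts that
$$|\mathcal S_{\mathbf A}|\le\big[(\mu_{\mathbf A}+1)(d+1-\mu_{\mathbf A})\big]^{\lfloor m/2\rfloor}(d+1)^{m\bmod 2}, \tag{5}$$
where $\mu_{\mathbf A}=\max_{i,j}\max\{h(\mathbf a_i,\mathbf a_j),h(\neg\mathbf a_i,\mathbf a_j)\}$. The right side is always at least $(d+1)^{m/2}$, so (5) could improve (4) by at most a factor $\sqrt2$. It is also false in general.

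**Proposition 4 (Failure of the Coherence Bound).** *Some dictionary with $m=4$ and $d=21$ violates (5).*

*Proof.* See Appendix C. ∎

Proposition 4 plays no part in the proof of Theorem 3.

## 7 DISCUSSION

We proved the regret theorem from the GP regression formulas and elementary inequalities. The table compares this proof with the published one, including the theorem that the latter cites.

| Task | Deshwal et al. with Srinivas et al. | This paper |
|---|---|---|
| Count the embedded inputs | Two-row decomposition, optimization over overlaps, pairing of rows | Each coordinate has $d+1$ possible values |
| Bound one round's regret | Refined Gaussian tail, two-sided band, optimism at the maximizer | Chernoff bound for the gap |
| Sum the variances | Gaussian entropy, chain rule, concavity | Schur complement, concavity |

The shortcuts in the first and third rows were already available, as credited above. Compared with a proof that uses both of them, our saving is the second row, where two lemmas become one short computation. The final summation is the classical one.

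The proof applies unchanged to categorical inputs, because Hamming distances lie in $\{0,\dots,d\}$ over any finite alphabets. Like the original theorem, it assumes a fixed dictionary, a known kernel, and exact maximization of UCB. It does not cover the implemented version of BODi, which uses expected improvement and redraws the dictionary in every round.

## References

- Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
- V. Dani, T. Hayes, and S. Kakade. Stochastic linear optimization under bandit feedback. COLT, 2008.
- A. Deshwal, S. Ament, M. Balandat, E. Bakshy, J. R. Doppa, and D. Eriksson. Bayesian optimization over high-dimensional combinatorial spaces via dictionary-based embeddings. AISTATS, 2023. arXiv:2303.01774.
- S. Iwazaki. Improved regret bounds for Gaussian process upper confidence bound in Bayesian optimization. arXiv:2506.01393, 2025.
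- A. Kristiadi. Introduction to the analysis of probabilistic decision-making algorithms. arXiv:2508.21620, 2025.
- M. Mandl and H. Kekkonen. Sharper regret bounds for time-varying Gaussian process bandits with constant exploration. arXiv:2608.18863, 2026.
- C. E. Rasmussen and C. K. I. Williams. *Gaussian Processes for Machine Learning*. MIT Press, 2006.
- C. Réda, E. Kaufmann, and A. Delahaye-Duriez. Top-m identification for linear bandits. arXiv:2103.10070, 2021.
- M. Soare, A. Lazaric, and R. Munos. Best-arm identification in linear bandits. NeurIPS, 2014. arXiv:1409.6110.
- N. Srinivas, A. Krause, S. Kakade, and M. Seeger. Gaussian process optimization in the bandit setting: No regret and experimental design. ICML, 2010. Long version: arXiv:0912.3995.
- L. Xu, J. Honda, and M. Sugiyama. Fully adaptive algorithm for pure exploration in linear bandits. AISTATS, 2018. arXiv:1710.05552.
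- H. Zenati et al. Efficient kernel UCB for contextual bandits. arXiv:2202.05638, 2022.
- Y. Zheng. Posterior-width UCB: Nearly tight Bayesian cumulative regret bound via sharp exploration coefficients. arXiv:2612.11358, 2026.

---

# Supplementary Materials

## A Tail Bound for the Gap

**Proposition 1 (Gap Tail).** *For every $t\ge1$, Algorithm 1 satisfies $\Pr\{r_t>2\sqrt{\beta_t}\,s_t\}\le 6\delta/(\pi^2t^2)$.*

*Proof.* Condition on $y_1,\dots,y_{t-1}$, which fixes $x_t$ and $s_t$. Fix $x\in\mathcal S_{\mathbf A}$, and write $b=\sqrt{\beta_t}$ and $u=\sigma_{t-1}(x)$. The gap $G=f(x)-f(x_t)$ is Gaussian, with
$$\mathbb E G\le b\,(s_t-u),\qquad \mathrm{sd}(G)\le s_t+u .$$
The first inequality is the selection rule, $\mu_{t-1}(x)+bu\le\mu_{t-1}(x_t)+bs_t$. The second is the triangle inequality in $L^2$. Hence $\mathbb E G+b\,\mathrm{sd}(G)\le 2bs_t$, and (2) gives $\Pr\{G>2bs_t\}\le e^{-\beta_t/2}$. Since $r_t$ is the largest of $|\mathcal S_{\mathbf A}|$ such gaps,
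$$\Pr\{r_t>2bs_t\}\le|\mathcal S_{\mathbf A}|\,e^{-\beta_t/2}=\frac{6\delta}{\pi^2t^2}.$$
Averaging over $y_1,\dots,y_{t-1}$ removes the conditioning. ∎

## B Summation over Rounds

**Proposition 2 (Variance Sum).** *Every sequence of queries satisfies $\sum_{t=1}^T s_t^2\le c\,g_T$.*

*Proof.* Taking the Schur complement of the leading $(t-1)\times(t-1)$ block of $I+\sigma^{-2}K_t$ and using (1) gives
$$e^{g_t-g_{t-1}}=1+\sigma^{-2}\big[k(x_t,x_t)-k_{t-1}(x_t)^\top(K_{t-1}+\sigma^2I)^{-1}k_{t-1}(x_t)\big]=1+\sigma^{-2}s_t^2 .$$
On $[0,\kappa]$, the concave function $v\mapsto\log(1+\sigma^{-2}v)$ lies above its chord $v/c$. Since $0\le s_t^2\le\kappa$, we get $s_t^2\le c\,(g_t-g_{t-1})$, and the sum telescopes. ∎

**Theorem 3.** *With probability at least $1-\delta$, Algorithm 1 satisfies (4).*

*Proof.* By Proposition 1 and $\sum_t t^{-2}=\pi^2/6$, with probability at least $1-\delta$ we have $r_t\le2\sqrt{\beta_t}\,s_t$ for all $t$. On this event, monotonicity of $\beta_t$, Cauchy–Schwarz, and Proposition 2 give, for every $T$,
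$$R_T\le2\sqrt{\beta_T}\sum_{t=1}^Ts_t\le2\Big(T\beta_T\sum_{t=1}^Ts_t^2\Big)^{1/2}\le2\sqrt{c\,T\beta_T\,g_T}.$$
Finally, $g_T\le\gamma_T$, and (3) gives $\beta_T\le2m\log(d+1)+2\log\big(\pi^2T^2/(6\delta)\big)$. ∎

## C Counterexample to the Coherence Bound

**Proposition 4 (Failure of the Coherence Bound).** *Some dictionary with $m=4$ and $d=21$ violates (5).*

*Proof.* Split the 21 coordinates into three blocks of seven. Let $\mathbf a_1,\mathbf a_2,\mathbf a_3$ be the indicator vectors of the blocks, and let $\mathbf a_4=\mathbf a_1$. Then $h(\neg\mathbf a_1,\mathbf a_4)=21$, so $\mu_{\mathbf A}=21$ whether or not its definition allows $i=j$. The right side of (5) is therefore $22^2=484$.

If $\mathbf z$ has $w_i$ ones in block $i$, then
$$h(\mathbf a_i,\mathbf z)=7+w_1+w_2+w_3-2w_i,\qquad i=1,2,3.$$
Thus $h(\mathbf a_1,\mathbf z)+h(\mathbf a_2,\mathbf z)=14+2w_3$, and the other two pairs recover $w_1$ and $w_2$. The embeddings are therefore in bijection with the triples $(w_1,w_2,w_3)\in\{0,\dots,7\}^3$. Hence $|\mathcal S_{\mathbf A}|=512>484$. ∎

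The error in the published argument is the direction of a monotonicity step. The two-row count $(\mu+1)(d+1-\mu)$ decreases on $[d/2,d]$. The most coherent pair of rows thus has the smallest count, which need not bound the counts of the other pairs.
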